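# An Elementary Analysis of the Stochastic Variance-Reduced Cubic Regularized Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Xu and Gu (2018) showed that stochastic variance-reduced cubic regularization finds an $(\epsilon,\sqrt{\epsilon})$-approximate local minimum of an average of $n$ Hessian Lipschitz functions with $\widetilde O(n+n^{4/5}/\epsilon^{3/2})$ second-order oracle calls. We give a short, self-contained proof. Every error term of one iteration is a cubic form with nonnegative coefficients, so Hölder's inequality lets us replace each random variable by its $L^3$ norm. This reduces the whole run to two inequalities between real numbers, from which the rate follows with no Lyapunov function and no auxiliary parameters. A direct count takes the place of matrix concentration inequalities. The same two inequalities give the general theorem of Zhou, Xu and Gu, with varying penalties and arbitrary parameter sequences.

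## 1 Introduction

We consider the problem

$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x),\tag{1.1}$$

in which the $f_i$ have $\rho$-Lipschitz Hessians and need not be convex. The goal is an $(\epsilon,\sqrt{\rho\epsilon})$-approximate local minimum, that is, a point with

$$\|\nabla F(\mathbf x)\|\le\epsilon,\qquad\lambda_{\min}(\nabla^2F(\mathbf x))\ge-\sqrt{\rho\epsilon}.$$

The cubic regularized Newton method of Nesterov and Polyak (2006) reaches such a point in $O(\epsilon^{-3/2})$ iterations, each of which reads all $n$ components. The **SVR Cubic** method of Zhou et al. (2018) keeps this iteration count and lowers the average cost of an iteration to $\widetilde O(n^{4/5})$.

The analysis of SVR Cubic is much heavier than that of the deterministic method. The original proof uses a Lyapunov function whose coefficients solve a backward recursion in four tunable sequences. The simplest later proof we know, by Chayti et al. (2024), avoids the recursion when the penalty is constant. Both proofs separate the sampling errors from the step length by repeated use of Young's inequality, and both import an inequality from random matrix theory. This suggests a question:

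*Can SVR Cubic be analyzed from first principles, about as directly as the deterministic method?*

We show that it can. Our contributions are as follows.

- We leave the products of errors and step lengths intact and pass to $L^3$ norms. One substitution then gives both the descent estimate and the stationarity estimate (Lemma 5.3). The distance to the snapshot is controlled by the triangle inequality.
- We bound the Hessian error in spectral norm by counting the nonzero terms of a trace (Lemma 5.2). This gives the same $\log d$ dependence without symmetrization or any matrix concentration theorem.
- We recover both the general convergence theorem and the oracle complexity of Zhou et al. (2018), namely their Theorem 4.7 and Corollary 4.10. The complexity bound no longer passes through the recursion.

The only tools are calculus, linear algebra, and the inequalities of Hölder, Minkowski and Jensen.

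**Notation** The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For a real random variable, $\|Z\|_{L^3}=(\mathbb E|Z|^3)^{1/3}$. We write $[n]=\{1,\dots,n\}$, and logarithms are natural. We take $d\ge2$; for $d=1$, everything holds with $\log d$ replaced by $\log2$.

## 2 Related Work

The closest work consists of the existing analyses of SVR Cubic. Zhou et al. (2018, 2019) use a Lyapunov function of the kind employed for non-convex SVRG by Reddi et al. (2016). Emmenegger et al. (2022) extend that analysis to a third-moment smoothness assumption. Chayti et al. (2024, Theorem 3.6 and Lemma 3.7) treat the method within a general framework, building on the analysis of lazy Hessians by Doikov et al. (2023). Up to constants, Theorem 4.5 below is their bound, and only the proof is new. Zhang et al. (2018) avoid matrix concentration by expanding a fourth moment. However, they assume that the Hessians are Lipschitz in Frobenius norm, which can increase $\rho$ by a factor of $\sqrt d$.

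A second line of work supplies our two basic estimates. Lemma 5.1 is the calculation of Nesterov and Polyak (2006), with the error terms that appear in all the papers above. Lemma 5.2 uses the classical moment method. Expanding traces in this way goes back at least to Tomczak-Jaegermann (1974), and the count of surviving terms is standard for scalar sums (Tao, 2012, Section 2.1). Sharper inequalities, such as those of Chen et al. (2012) and Tropp (2016), track a matrix variance. This is unnecessary here, because only a uniform bound on the summands is used. Our argument can be read as checking, in norm, the relative error conditions of Cartis et al. (2011) and Kohler and Lucchi (2017).

Finally, other algorithms improve the exponent $4/5$ to $3/4$ (Shen et al., 2019; Zhou and Gu, 2022), and Wu et al. (2026) give matching bounds for first-order stationarity. These results use recursive estimators and do not imply the convergence of SVR Cubic.

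Table 1: Ingredients of proofs of the $\widetilde O(n+n^{4/5}/\epsilon^{3/2})$ bound under the spectral norm assumption.

| Analysis | Hessian error | Products of errors and steps | Distance to the snapshot |
|---|---|---|---|
| Zhou et al. (2018) | quoted matrix inequality | split by Young's inequality | Lyapunov function and recursion |
| Chayti et al. (2024) | quoted matrix inequality | split by Young's inequality | bound on cubes of partial sums |
| This paper | direct count | one substitution of norms | triangle inequality in $L^3$ |

## 3 The Algorithm

We recall the method of Zhou et al. (2018). At a point $\mathbf x$ with snapshot $\widehat{\mathbf x}$, it draws index lists $I_g$ and $I_h$ of lengths $b_g$ and $b_h$. The entries are independent and uniform on $[n]$; Remark 6.1 covers sampling without replacement. With $\mathbf g=\nabla F(\widehat{\mathbf x})$ and $\mathbf H=\nabla^2F(\widehat{\mathbf x})$, it forms

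$$\mathbf v=\mathbf g+\mathbf H(\mathbf x-\widehat{\mathbf x})+\frac1{b_g}\sum_{i\in I_g}\big[\nabla f_i(\mathbf x)-\nabla f_i(\widehat{\mathbf x})-\nabla^2f_i(\widehat{\mathbf x})(\mathbf x-\widehat{\mathbf x})\big],\tag{3.1}$$

$$\mathbf U=\mathbf H+\frac1{b_h}\sum_{j\in I_h}\big[\nabla^2f_j(\mathbf x)-\nabla^2f_j(\widehat{\mathbf x})\big].\tag{3.2}$$

The step is a global minimizer $\mathbf h$ of

$$m(\mathbf y)=\langle\mathbf v,\mathbf y\rangle+\frac12\langle\mathbf U\mathbf y,\mathbf y\rangle+\frac M6\|\mathbf y\|^3.\tag{3.3}$$

**Algorithm 1** SVR Cubic (Zhou et al., 2018)

1. **Input:** $b_g,b_h,S,T$, penalties $M_0,\dots,M_{T-1}>0$, and a starting point $\widehat{\mathbf x}^1$.
2. For $s=1,\dots,S$:
   - Set $\mathbf x_0^s=\widehat{\mathbf x}^s$ and compute $\nabla F(\widehat{\mathbf x}^s)$ and $\nabla^2F(\widehat{\mathbf x}^s)$.
   - For $t=0,\dots,T-1$, draw fresh batches, compute $\mathbf h$ from (3.1)–(3.3) with $(\mathbf x,\widehat{\mathbf x},M)=(\mathbf x_t^s,\widehat{\mathbf x}^s,M_t)$, and set $\mathbf x_{t+1}^s=\mathbf x_t^s+\mathbf h$.
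   - Set $\widehat{\mathbf x}^{s+1}=\mathbf x_T^s$.
3. **Output:** $\mathbf x_{\rm out}=\mathbf x_{t+1}^s$, with $(s,t)$ uniform on $[S]\times\{0,\dots,T-1\}$.

Ties in (3.3) are broken by any fixed rule. The run then has finitely many outcomes, so all expectations below are finite.

## 4 Main Theory

We work under the same smoothness assumption as Zhou et al. (2018).

**Assumption 4.1** (Hessian Lipschitz)**.** For some $\rho>0$, every $f_i$ satisfies $\|\nabla^2f_i(\mathbf x)-\nabla^2f_i(\mathbf y)\|\le\rho\|\mathbf x-\mathbf y\|$ on $\mathbb R^d$.

The average $F$ inherits this bound. Integrating it along a segment gives, for $f=F$ or $f=f_i$,

$$\begin{aligned}\|\nabla f(\mathbf x+\mathbf h)-\nabla f(\mathbf x)-\nabla^2f(\mathbf x)\mathbf h\|&\le\tfrac\rho2\|\mathbf h\|^2,\\ f(\mathbf x+\mathbf h)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf h\rangle-\tfrac12\langle\nabla^2f(\mathbf x)\mathbf h,\mathbf h\rangle&\le\tfrac\rho6\|\mathbf h\|^3.\end{aligned}\tag{4.1}$$

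We assume that the gap $\Delta_F=F(\widehat{\mathbf x}^1)-\inf F$ is finite. For an iterate $\mathbf x$ produced with penalty $M$, stationarity is measured by

$$\mu(\mathbf x)=\max\Big\{\|\nabla F(\mathbf x)\|^{3/2},\ -\frac{\lambda_{\min}^3(\nabla^2F(\mathbf x))}{M^{3/2}}\Big\}.$$

**Definition 4.2** (Oracles)**.** A second-order oracle (SO) call evaluates one $f_i$, with its gradient and Hessian, at one point. A cubic subproblem oracle (CSO) call minimizes one model (3.3).

We first state the general result, which is Theorem 4.7 of Zhou et al. (2018).

**Theorem 4.3.** Suppose Assumption 4.1 holds, and fix any $C\ge2^{12}$. Given positive numbers $A_t,B_t,\alpha_t,\beta_t$, set $c_T=0$ and, for $t=T-1,\dots,0$,

$$\begin{aligned}\Theta_t&=\frac{3M_t-2\rho-4A_t-4B_t}{12}-c_{t+1}(1+2\alpha_t+\beta_t),\\ c_t&=\Big(\frac{\Theta_t}{M_t^{3/2}}+\frac1{A_t^{1/2}}\Big)\Gamma_g+\Big(\frac{\Theta_t}{M_t^3}+\frac1{B_t^2}\Big)\Gamma_h+c_{t+1}\Big(1+\frac1{\alpha_t^2}+\frac2{\beta_t^{1/2}}\Big),\end{aligned}\tag{4.2}$$

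where $\Gamma_g=\rho^{3/2}/b_g^{3/4}$ and $\Gamma_h=C\rho^3(\log d)^{3/2}/b_h^{3/2}$. If every $\Theta_t$ is positive, then

$$\mathbb E[\mu(\mathbf x_{\rm out})]\le\frac{\Delta_F}{\gamma_nST},\qquad\gamma_n=\min_t\frac{\Theta_t}{15M_t^{3/2}}.$$

**Remark 4.4.** The original statement leaves the absolute constant $C$ unspecified. It also assumes $b_h>25\log d$ and $M_t=O(\rho)$, which we do not need. We have fixed two indexing conventions.

First, the output is drawn from the $ST$ computed points. The starting point has to be excluded: for $F(\mathbf x)=L\|\mathbf x\|^2/2$ and $\|\widehat{\mathbf x}^1\|=L^{-1/2}$, the gap is $1/2$ while the initial gradient norm $\sqrt L$ is arbitrary.

Second, $\mu$ pairs $M_t$ with the point $\mathbf x_{t+1}^s$ that it produces, whereas the original notation pairs it with $\mathbf x_t^s$. The two agree for a constant penalty. They differ by a bounded factor when $M_t=O(\rho)$, since positivity of the $\Theta_t$ forces $M_t>2\rho/3$.

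For a constant penalty, the recursion can be dropped altogether.

**Theorem 4.5.** Suppose Assumption 4.1 holds and $M_t=M$ for all $t$, where

$$M\ge10\rho\max\bigg\{1,\ \frac{T^2}{\sqrt{b_g}},\ 8T\sqrt{\frac{\log d}{b_h}}\bigg\}.$$

Then $\mathbb E[\mu(\mathbf x_{\rm out})]\le100\sqrt M\,\Delta_F/(ST)$.

Balancing the cost of a snapshot against the cost of the batches gives the oracle complexity.

**Corollary 4.6.** Suppose Assumption 4.1 holds and $\Delta_F,\epsilon>0$. Let $T_0=\lceil n^{1/5}\rceil$. Choose $M_t=M\ge10\rho$, $b_g\ge T_0^4$ and $b_h\ge64T_0^2\log d$, each within an absolute constant factor of its lower bound. Put

$$K=\big\lceil100M^2\Delta_F/(\rho\epsilon)^{3/2}\big\rceil,\qquad T=\min\{T_0,K\},\qquad S=\lceil K/T\rceil.$$

Then $\mathbb E[\mu(\mathbf x_{\rm out})]\le(\rho\epsilon/M)^{3/2}$. In particular, $\mathbb E\|\nabla F(\mathbf x_{\rm out})\|\le\epsilon$ and $\mathbb E\lambda_{\min}(\nabla^2F(\mathbf x_{\rm out}))\ge-\sqrt{\rho\epsilon}$. The algorithm makes

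$$\widetilde O\Big(n+\frac{\Delta_F\sqrt\rho\,n^{4/5}}{\epsilon^{3/2}}\Big)\text{ SO calls}\quad\text{and}\quad O\Big(\Big\lceil\frac{\Delta_F\sqrt\rho}{\epsilon^{3/2}}\Big\rceil\Big)\text{ CSO calls},$$

where $\widetilde O$ hides only the factor $1+n^{-2/5}\log d$.

**Remark 4.7.** Corollary 4.10 of Zhou et al. (2018) takes $M=2000\rho$ and $\sqrt{b_g}=b_h/\log d=1400n^{2/5}$. These values meet our conditions, because $T_0\le2n^{1/5}$. The hidden factor is the cost of the Hessian batch, so it is present for their parameters too.

## 5 Proof of the Main Theory

For one inner iteration, write

$$r=\|\mathbf h\|,\qquad R=\|\mathbf x-\widehat{\mathbf x}\|,\qquad e_g=\|\mathbf v-\nabla F(\mathbf x)\|,\qquad e_h=\|\mathbf U-\nabla^2F(\mathbf x)\|,$$

and set

$$\kappa_g=\frac{\rho}{2\sqrt{b_g}},\qquad\kappa_h=8\rho\sqrt{\frac{\log d}{b_h}}.$$

We need two facts about a single iteration. Both are proved in Section 6.

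**Lemma 5.1** (One step)**.** If $M\ge2\rho/3$, then

$$F(\mathbf x)-F(\mathbf x+\mathbf h)\ge\Big(\frac M4-\frac\rho6\Big)r^3-e_gr-\frac12e_hr^2,\tag{5.1}$$

$$\mu(\mathbf x+\mathbf h)\le M^{3/2}\Big(2r+\sqrt{\frac{e_g}M}+\frac{e_h}M\Big)^3.\tag{5.2}$$

**Lemma 5.2** (Sampling)**.** For fixed $\mathbf x$ and $\widehat{\mathbf x}$, we have $\mathbb E\,e_g^{3/2}\le\kappa_g^{3/2}R^3$ and $\mathbb E\,e_h^3\le\kappa_h^3R^3$.

### 5.1 Reduction to Two Deterministic Inequalities

From now on, the epoch $s$ is uniform on $[S]$ and independent of the batches, and expectations include this choice. Define the real numbers

$$z_t=\big(\mathbb E\|\mathbf x_{t+1}^s-\mathbf x_t^s\|^3\big)^{1/3},\qquad D_t=z_0+\dots+z_{t-1},\qquad D_0=0.$$

**Lemma 5.3.** If every $M_t\ge2\rho/3$, then

$$\sum_{t=0}^{T-1}\Big[\Big(\frac{M_t}4-\frac\rho6\Big)z_t^3-\kappa_gD_t^2z_t-\frac12\kappa_hD_tz_t^2\Big]\le\frac{\Delta_F}S,\tag{5.3}$$

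$$\mathbb E[\mu(\mathbf x_{\rm out})]\le\frac1T\sum_{t=0}^{T-1}M_t^{3/2}\Big(2z_t+\sqrt{\frac{\kappa_g}{M_t}}\,D_t+\frac{\kappa_h}{M_t}D_t\Big)^3.\tag{5.4}$$

*Proof.* Consider iteration $t$. The distance $R$ is at most the sum of the earlier step lengths in the epoch, so $\|R\|_{L^3}\le D_t$ by Minkowski's inequality. Applying Lemma 5.2 conditionally on $s$ and the past gives

$$\|r\|_{L^3}=z_t,\qquad\|\sqrt{e_g}\|_{L^3}\le\sqrt{\kappa_g}\,D_t,\qquad\|e_h\|_{L^3}\le\kappa_hD_t.$$

By Hölder's inequality, the expectation of a product of three random variables is at most the product of their $L^3$ norms, however they depend on each other. Hence every homogeneous cubic polynomial $P$ with nonnegative coefficients satisfies

$$\mathbb E\,P(r,\sqrt{e_g},e_h)\le P(z_t,\sqrt{\kappa_g}\,D_t,\kappa_hD_t).$$

Apply this to $e_gr+\frac12e_hr^2$ in (5.1) and sum over $t$. The function values telescope to $\mathbb E[F(\widehat{\mathbf x}^1)-F(\widehat{\mathbf x}^{S+1})]/S\le\Delta_F/S$, which gives (5.3). Applying it to the right side of (5.2) and averaging over $t$ gives (5.4). ∎

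No probability is needed from here on, and the next two subsections are independent of each other.

### 5.2 Proof of Theorem 4.5 and Corollary 4.6

*Proof of Theorem 4.5.* The hypothesis says that $\rho\le M/10$, $\kappa_gT^2\le M/20$ and $\kappa_hT\le M/10$. Let $z^3=\frac1T\sum_tz_t^3$. Jensen's inequality gives $\frac1T\sum_tz_t^k\le z^k$ for $k=1,2$, and so $D_t\le Tz$. Dividing (5.3) by $T$, we obtain

$$\frac{\Delta_F}{ST}\ge\Big(\frac M4-\frac\rho6-\kappa_gT^2-\frac{\kappa_hT}2\Big)z^3\ge\frac{2M}{15}z^3.$$

Since $1/\sqrt{20}+1/10<1/3$, inequality (5.4) gives

$$\mathbb E[\mu(\mathbf x_{\rm out})]\le\frac{M^{3/2}}T\sum_t\Big(2z_t+\frac z3\Big)^3\le\Big(\frac73\Big)^3M^{3/2}z^3\le\frac{100\sqrt M\,\Delta_F}{ST}.\qquad∎$$

*Proof of Corollary 4.6.* Theorem 4.5 applies because $T\le T_0$. Since $K\le ST\le2K$, we get the bound on $\mathbb E\mu$ and the CSO count. The gradient and eigenvalue bounds follow by Jensen's inequality. As $S\le1+K/T_0$, the number of SO calls is at most

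$$Sn+2ST(b_g+b_h)=O\big(n+K(n^{4/5}+n^{2/5}\log d)\big).\qquad∎$$

### 5.3 Proof of Theorem 4.3

The recursion (4.2) is part of the statement, so we must unwind it once. This is the algebra for which Zhou et al. (2018) designed it, now applied to the numbers $z_t$.

Since all $\Theta_t>0$, backward induction gives $c_t\ge0$. Hence $M_t>2\rho/3$, and Lemma 5.3 applies. Note that $\Gamma_g=(2\kappa_g)^{3/2}$ and $\Gamma_h\ge(2\kappa_h)^3$. Put

$$\omega_t=z_t^3+\big(\Gamma_gM_t^{-3/2}+\Gamma_hM_t^{-3}\big)D_t^3.$$

The arithmetic–geometric mean inequality gives $3a^2b\le2\tau a^3+\tau^{-2}b^3$ for $a,b\ge0$ and $\tau>0$. Using it with $\tau=A_t^{-1/2},B_t$ in the first line below, and with $\tau=\alpha_t,\beta_t^{-1/2}$ in the second, we get

$$\begin{aligned}\kappa_gD_t^2z_t+\tfrac12\kappa_hD_tz_t^2&\le\tfrac13(A_t+B_t)z_t^3+\big(\Gamma_gA_t^{-1/2}+\Gamma_hB_t^{-2}\big)D_t^3,\\ D_{t+1}^3=(z_t+D_t)^3&\le(1+2\alpha_t+\beta_t)z_t^3+\big(1+\alpha_t^{-2}+2\beta_t^{-1/2}\big)D_t^3.\end{aligned}$$

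Add $c_{t+1}$ times the second line to the first. By (4.2), the result says that the $t$-th summand of (5.3) is at least

$$\Theta_t\omega_t+c_{t+1}D_{t+1}^3-c_tD_t^3.$$

Since $D_0=c_T=0$, summing gives $\sum_t\Theta_t\omega_t\le\Delta_F/S$. By Hölder's inequality, the cube in (5.4) is at most $(2^{3/2}+2^{-3/4}+2^{-3/2})^2\omega_t\le15\omega_t$. Therefore

$$\mathbb E[\mu(\mathbf x_{\rm out})]\le\frac1T\sum_t15M_t^{3/2}\omega_t\le\frac1{\gamma_nT}\sum_t\Theta_t\omega_t\le\frac{\Delta_F}{\gamma_nST}.\qquad∎$$

## 6 Proof of the Technical Lemmas

### 6.1 Proof of Lemma 5.1

Let $\mathbf W=\mathbf U+\frac M2r\mathbf I$. The condition $\nabla m(\mathbf h)=0$ reads $\mathbf v=-\mathbf W\mathbf h$. Hence, whenever $\|\mathbf y\|=r$,

$$0\le m(\mathbf y)-m(\mathbf h)=\tfrac12\langle\mathbf W(\mathbf y-\mathbf h),\mathbf y-\mathbf h\rangle.$$

If $r>0$, the multiples of these vectors $\mathbf y-\mathbf h$ include every vector not orthogonal to $\mathbf h$, so $\mathbf W\succeq0$ by continuity. If $r=0$, then $\mathbf W=\nabla^2m(0)\succeq0$. In both cases,

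$$\langle\mathbf v,\mathbf h\rangle+\tfrac12\langle\mathbf U\mathbf h,\mathbf h\rangle=-\tfrac12\langle\mathbf W\mathbf h,\mathbf h\rangle-\tfrac M4r^3\le-\tfrac M4r^3,$$

$$\|\mathbf v+\mathbf U\mathbf h\|=\tfrac M2r^2,\qquad\mathbf U\succeq-\tfrac M2r\mathbf I.$$

In these three relations, replace $\mathbf v$ and $\mathbf U$ by $\nabla F(\mathbf x)$ and $\nabla^2F(\mathbf x)$, at the cost of the errors $e_g$ and $e_h$. Then apply (4.1) and Assumption 4.1. The first relation gives (5.1). With $w=2r+\sqrt{e_g/M}+e_h/M$ and $\rho\le3M/2$, the other two give

$$\begin{aligned}\|\nabla F(\mathbf x+\mathbf h)\|&\le\tfrac{M+\rho}2r^2+e_g+e_hr\le Mw^2,\\-\lambda_{\min}(\nabla^2F(\mathbf x+\mathbf h))&\le\big(\tfrac M2+\rho\big)r+e_h\le Mw.\end{aligned}$$

Thus $\mu(\mathbf x+\mathbf h)\le M^{3/2}w^3$, which is (5.2). ∎

### 6.2 Proof of Lemma 5.2

The vector $\mathbf v-\nabla F(\mathbf x)$ is the sample mean in (3.1) minus its expectation. By (4.1), each sampled vector has norm at most $\rho R^2/2$. Independence gives $\mathbb Ee_g^2\le\rho^2R^4/(4b_g)=\kappa_g^2R^4$, and the first claim follows by Jensen's inequality.

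For the second claim, write $b=b_h$. By (3.2),

$$b\,(\mathbf U-\nabla^2F(\mathbf x))=\mathbf X_1+\dots+\mathbf X_b,$$

where the $\mathbf X_k$ are independent symmetric matrices with mean zero and $\|\mathbf X_k\|\le2\rho R$. Let $p=\lceil2\log d\rceil$, so that $2\le p\le3\log d$. If $b<p$, then $e_h\le2\rho R\le\kappa_hR$ and we are done. Otherwise, use

$$\mathbb E(be_h)^{2p}\le\mathbb E\operatorname{tr}\big[(\mathbf X_1+\dots+\mathbf X_b)^{2p}\big]=\sum_{k_1,\dots,k_{2p}\in[b]}\mathbb E\operatorname{tr}(\mathbf X_{k_1}\cdots\mathbf X_{k_{2p}}).$$

Each term is at most $d(2\rho R)^{2p}$. A term in which some index occurs exactly once is zero, because it is linear in a mean-zero matrix independent of the other factors. Every remaining term uses at most $p$ distinct indices, so there are at most $\binom bpp^{2p}\le(\mathrm e\,bp)^p$ of them. Since $2p\ge3$ and $d^{1/(2p)}\le\mathrm e^{1/4}$,

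$$(\mathbb Ee_h^3)^{1/3}\le(\mathbb Ee_h^{2p})^{1/(2p)}\le2\rho R\,d^{1/(2p)}\sqrt{\frac{\mathrm e\,p}b}\le2\sqrt3\,\mathrm e^{3/4}\rho R\sqrt{\frac{\log d}b}\le\kappa_hR.\qquad∎$$

**Remark 6.1.** The lemma, and hence every result above, also holds for batches of size $b\le n$ drawn without replacement, by the comparison of Hoeffding (1963). Draw a list $J$ of $b$ independent uniform indices, and enlarge its set of values uniformly at random to a set $I$ of size $b$. By symmetry, $I$ is uniform, and given $I$ each entry of $J$ is uniform on $I$. The estimator built from $I$ is therefore the conditional expectation of the one built from $J$, and Jensen's inequality transfers both bounds.

## 7 Conclusions

We have proved the convergence theorem and the oracle complexity of SVR Cubic from first principles. Measured in $L^3$, an iterate lies within $T$ typical steps of its snapshot. The gradient and Hessian errors therefore act like an increase of the Lipschitz constant by $O(\rho T^2/\sqrt{b_g})$ and $O(\rho T\sqrt{(\log d)/b_h})$. Batches of order $T^4$ and $T^2\log d$ keep this increase of order $\rho$, and balancing $T\cdot T^4$ against the snapshot cost $n$ gives the exponent $4/5$.
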